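# Maximal Correlation: A Sharp Limit on Its Robust-Equitability for Finitely Branched Relationships

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Li (2013) call a dependence measure robust-equitable if it equals $p$ whenever a noiseless relationship of mass $p$ is hidden in uniform noise. They proved this for the copula correlation and left it open for Rényi's maximal correlation (Rcor). We show that Rcor is not robust-equitable, and we find exactly how much signal it can miss. Suppose the relationship allows at most $k$ values of $Y$ for each $X$ and at most $l$ values of $X$ for each $Y$, where $k,l\ge2$. Then, whatever the branch probabilities,
$$\mathrm{Rcor}\ \ge\ p\,\frac{\sqrt{k-1}+\sqrt{l-1}}{\sqrt{kl}}.$$
For $p>0$ and $(k,l)\ne(2,2)$, such relationships made of finitely many $C^\infty$ arcs produce every value above this bound up to $p$, but never the bound itself. Non-smooth relationships attain the bound. Relationships made of straight lines always give $p$.

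## 1. INTRODUCTION

A dependence measure used to rank pairs of variables should respond to the strength of a relationship rather than its shape. Reshef et al. (2011) named this requirement equitability, and Kinney and Atwal (2014) formalized one version of it. Ding and Li (2013) proposed another, robust-equitability: the measure should recover the proportion of a noiseless relationship mixed with uniform noise. The relationship may have several branches, as a circle or a cross does. Their copula correlation Ccor has this property, while mutual information and the Tsallis entropies do not.

They state that they have no proof either way for the maximal correlation Rcor of Rényi (1959). The usual objection to Rcor is that it is too large, since it can equal one on noisy data (see also Chatterjee, 2021). We show that it fails robust-equitability by being too small. It can be arbitrarily close to zero for noiseless data on finitely many smooth curves, if enough branches are allowed. For each fixed pair of branch numbers we determine all its possible values.

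The closest earlier work is in spectral graph theory. Our constant is that of the Alon–Boppana bound for unweighted biregular graphs (Feng and Li, 1996). Young (2011) and Chung (2016) treat irregular unweighted graphs. Srivastava and Trevisan (2018) and Polyanskii and Sadykov (2023) give bounds for weighted graphs. For a copula, the probability of $y$ given $x$ need not be any fixed multiple of the probability of $x$ given $y$. We prove that no such choice of weights beats the unweighted constant, and that equality forces uniform weights.

For examples on curves, the closest results are the monotone expanders of Bourgain and Yehudayoff (2013) and the local spectral gap theorem of Boutonnet, Ioana and Salehi Golsefidy (2017). They give a spectral gap for certain finite families of Möbius maps, so the existence of some gap on curves is not new here. Jeronimo et al. (2022) amplify monotone expanders to normalized second eigenvalue $k^{-1/2+o(1)}$ at degree $k$. These results do not give the sharp constant at a fixed degree. Our construction approaches that constant for every $(k,l)$ and does not use them. It is probabilistic, and its number of arcs is very large.

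Section 2 gives the definitions and the cases where Rcor recovers the signal proportion. Section 3 states the lower bound, and Section 4 shows that it is sharp. The proofs are in Section 5, followed by a discussion.

## 2. COPULAS AND MAXIMAL CORRELATION

### 2.1 Robust-equitability

We regard a copula $C$ as the law of a pair $(U,V)$ with uniform marginals, and write $\Pi$ for the independence copula. The maximal correlation is
$$\mathrm{Rcor}(C)=\sup E[f(U)g(V)],$$
the supremum being over $f$ and $g$ of mean zero and variance one.

**Definition 1** (Ding and Li, 2013). A measure $D$ is *robust-equitable* if $D(pC_s+(1-p)\Pi)=p$ for every singular copula $C_s$ and every $p\in[0,1]$.

The component $\Pi$ contributes nothing to a covariance, so
$$\mathrm{Rcor}(pC_s+(1-p)\Pi)=p\,\mathrm{Rcor}(C_s).\tag{1}$$
Thus $\mathrm{Rcor}(C_s)$ is the fraction of the hidden signal that Rcor reports.

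### 2.2 Branched Relationships

**Definition 2.** A copula has *type $(k,l)$* if, almost surely, the conditional law of $V$ given $U$ is carried by at most $k$ points and that of $U$ given $V$ by at most $l$ points.

**Definition 3.** An *arc* is the image of a measure $\psi(u)\,du$ on a compact interval under $u\mapsto(u,g(u))$, where $\psi$ is positive and continuous and $g$ is $C^\infty$ with nowhere vanishing derivative. A *smooth-curve copula* is a copula that is a finite sum of arcs. A copula is *polygonal* if it is carried by countably many straight lines.

All these copulas are singular.

**Proposition 1.** *If $C_s$ is polygonal, or if one variable is a function of the other, then $\mathrm{Rcor}(C_s)=1$.*

The polygonal case is an instance of the known principle that one-dimensional affine maps do not produce expanders (Klawe, 1984). We include a direct proof because Theorem 3 depends on it.

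## 3. A LOWER BOUND ON THE REPORTED SIGNAL

For integers $k,l\ge2$, put
$$\alpha=\sqrt{k-1},\qquad \beta=\sqrt{l-1},\qquad R=\alpha+\beta,\qquad r(k,l)=R/\sqrt{kl}.$$
Since $kl=R^2+(\alpha\beta-1)^2$, we have $r(k,l)<1$ unless $k=l=2$.

**Theorem 1.** *Let $C_s$ have type $(k,l)$, where $k,l\ge2$.*

*(i) For every copula $C_0$ and every $p\in[0,1]$,*
$$\mathrm{Rcor}(pC_s+(1-p)C_0)\ge p\,r(k,l).$$

*(ii) If $(k,l)\neq(2,2)$ and $\mathrm{Rcor}(C_s)=r(k,l)$, then the two conditional laws are almost surely uniform on exactly $k$ and $l$ points, respectively.*

No regularity is assumed, and the noise $C_0$ need not be uniform. Table 1 gives some values of the constant.

| $(k,l)$ | (2,2) | (2,3) | (3,3) | (4,4) | (10,10) | (50,50) |
|---|---|---|---|---|---|---|
| $r(k,l)$ | 1 | 0.986 | 0.943 | 0.866 | 0.600 | 0.280 |

*Table 1. The fraction of the signal that Rcor is guaranteed to report.*

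Each of the six relationships in Ding and Li's equitability experiment is a function in one direction or has type $(2,2)$. Hence Rcor equals $p$ exactly on all six. The ranking errors they observed for its estimator RDC come from the estimator, not from the parameter.

## 4. SHARPNESS OF THE BOUND

### 4.1 Examples on Smooth Curves

**Theorem 2.** *Let $k,l\ge2$, $(k,l)\ne(2,2)$ and $\varepsilon>0$. There is a smooth-curve copula $C_s$ of type $(k,l)$ with*
$$\mathrm{Rcor}(C_s)\le r(k,l)+\varepsilon .$$
*Its arcs are increasing, and all their slopes are within $\varepsilon$ of $l/k$.*

If the slopes were exactly $l/k$, Proposition 1 would give $\mathrm{Rcor}=1$.

The construction places a circle at each vertex of an expander graph and a random diffeomorphism on each edge. Each diffeomorphism contains independent perturbations at a sequence of ever finer scales. One scale controls one band of frequencies, except on a small set that includes the neighbourhoods of short periodic orbits. On that set we blur the test function and apply the bound already proved for lower frequencies. The use of random perturbations on locally tree-like graphs follows the random signings of Bilu and Linial (2006) and Mohanty, O'Donnell and Paredes (2020).

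### 4.2 The Exact Range

**Theorem 3.** *Let $k,l\ge2$, $(k,l)\ne(2,2)$ and $0<p\le1$. The set of values of $\mathrm{Rcor}(pC_s+(1-p)\Pi)$ is*

- *$[\,p\,r(k,l),\ p\,]$ as $C_s$ ranges over all copulas of type $(k,l)$;*
- *$(\,p\,r(k,l),\ p\,]$ as $C_s$ ranges over smooth-curve copulas of type $(k,l)$.*

So robust-equitability first fails at type $(2,3)$, and it fails there even on smooth curves. Since $r(k,k)\to0$, no positive fraction of the signal is guaranteed over all smooth-curve copulas. In every one of these examples $\mathrm{Ccor}=p$.

## 5. PROOFS

### 5.1 Proof of Proposition 1

If $V=g(U)$, correlate $V$ with $g(U)$. The other direction is symmetric.

In the polygonal case, $C_s$ is a sum of measures $\psi_i(u)\,du$ on lines $v=a_iu+b_i$ with $a_i\ne0$. Fix $\eta>0$ and choose $n$ so that the first $n$ lines carry mass at least $1-\eta$. The multiplicative group generated by $a_1,\dots,a_n$ is abelian. It therefore contains a finite set $\Lambda$ with $|\Lambda\cap a_i\Lambda|\ge(1-\eta)|\Lambda|$ for all $i\le n$.

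By simultaneous Diophantine approximation, there is a sequence $T\to\infty$ along which $e^{\mathrm iT\lambda b_i}\to1$ for all $\lambda\in\Lambda$ and $i\le n$. Put $f_T(u)=|\Lambda|^{-1/2}\sum_{\lambda\in\Lambda}e^{\mathrm iT\lambda u}$. The Riemann–Lebesgue lemma gives $\int f_T\to0$ and $\int|f_T|^2\psi\to\int\psi$ for every integrable $\psi$. It also gives
$$\int f_T(a_iu+b_i)\overline{f_T(u)}\,\psi_i(u)\,du\to\frac{|\Lambda\cap a_i\Lambda|}{|\Lambda|}\int\psi_i,\qquad i\le n.$$
By Cauchy–Schwarz, the remaining lines contribute at most $\eta+o(1)$ in modulus. Rcor is an operator norm, so it is unchanged if complex functions are allowed. Hence $\mathrm{Rcor}(C_s)\ge(1-\eta)^2-\eta$. ∎

### 5.2 Proof of Theorem 1

Assume $p>0$. Let $C=pC_s+(1-p)C_0$ and $\rho=\mathrm{Rcor}(C)$.

**Return probabilities.** On two disjoint copies of $[0,1]$, consider the Markov chain that alternates between the two conditional laws of $C_s$. Let $q(x,y)$ be its transition probabilities and $\pi_{2n}(x)$ its probability of being back at $x$ after $2n$ steps.

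The corresponding kernel $P_C$ for $C$ dominates $pq$. So for an interval $I$ in either copy,
$$p^{2n}\int_I\pi_{2n}\le\langle 1_I,P_C^{2n}1_I\rangle\le|I|^2+\rho^{2n}|I|.$$
Lebesgue differentiation gives
$$\pi_{2n}(x)\le(\rho/p)^{2n}\quad\text{for all $n$ and almost all $x$.}\tag{2}$$

Disintegrating $C_s$ in both orders shows that, for almost every $x$, $q(x,y)>0$ implies $q(y,x)>0$. Discard the points where this, (2) or the branch bound fails. Discard also all points from which the chain can reach them. By stationarity the discarded set is null.

Join $x$ to $y$ when $q(x,y)>0$. The resulting graph has degrees $d(x)\le k$ on the first copy and $d(y)\le l$ on the second. Neighbours can be enumerated measurably by the Lusin–Novikov theorem, so the functions below are measurable.

**Green functions.** Fix $\lambda>\rho/p$ and give a step from $x$ to $y$ the weight $q(x,y)/\lambda$. In the universal covering tree, let $G(x)$ be the total weight of the closed walks at a lift of $x$. Let $g(x,y)$ be the total weight of those that avoid the edge from that lift towards $y$. By (2), $1\le g(x,y)\le G(x)<\infty$.

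Write $a(x,y)=q(x,y)q(y,x)/\lambda^2$. The standard first-return decomposition on a tree (see Woess, 2000) gives
$$\frac1{G(x)}=1-\sum_y a(x,y)g(y,x),\qquad \frac1{g(x,y)}=\frac1{G(x)}+a(x,y)g(y,x).$$
With $s(x,y)=a(x,y)g(y,x)G(x)>0$, these become
$$G(x)=1+\sum_y s(x,y),\qquad G(x)=g(x,y)\{1+s(x,y)\}.\tag{3}$$
Thus $s/(1+s)=a(x,y)g(x,y)g(y,x)$, so $s$ is symmetric. It follows that
$$q(x,y)q(y,x)G(x)G(y)=\lambda^2s(1+s).\tag{4}$$

**Part (i).** Let $(U,V)\sim C_s$, with $U$ in the first copy and $V$ in the second. With $s=s(U,V)$, define
$$\xi=\frac{1+ks}{k\,q(U,V)\,G(U)},\qquad \zeta=\frac{1+ls}{l\,q(V,U)\,G(V)}.$$
The branch probabilities cancel in the conditional expectation. By (3),
$$E[\xi\mid U=x]=\frac{d(x)+k\{G(x)-1\}}{kG(x)}\le1.$$
Likewise $E\zeta\le1$. Now use the identity
$$(1+ks)(1+ls)=R^2s(1+s)+(1+s-\alpha\beta s)^2 .$$
Writing $r=r(k,l)$, it combines with (4) to give
$$\xi\zeta=\frac{r^2}{\lambda^2}\{1+\Delta(s)\},\qquad\Delta(s)=\frac{(1+s-\alpha\beta s)^2}{R^2s(1+s)}.$$
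Therefore
$$1\ge E\,\frac{\xi+\zeta}2=\frac r\lambda\,E\sqrt{1+\Delta(s)}+\frac12E(\sqrt\xi-\sqrt\zeta)^2.\tag{5}$$
Hence $\lambda\ge r$. Letting $\lambda\downarrow\rho/p$ proves (i).

**Part (ii).** Take $p=1$ and let $\lambda\downarrow r$. By (5), along a subsequence, $\Delta(s)\to0$ and $\xi,\zeta\to1$ almost surely. Since $\alpha\beta>1$, the function $\Delta$ is bounded away from zero outside any neighbourhood of $s_*=1/(\alpha\beta-1)$. So $s\to s_*$ almost surely.

Every neighbour of $x$ is an atom of the conditional law. For almost every $x$, these limits therefore hold at all its neighbours. Then $\xi\to1$ gives
$$q(x,y)=\frac{1+ks_*}{k\{1+d(x)s_*\}}.$$
Summing over $y$ gives $d(x)=k$, and then $q(x,y)=1/k$. The same argument applies to $\zeta$. ∎

### 5.3 Proof of Theorem 2

We use two published results.

- **(F1)** A uniformly random simple $(k,l)$-biregular bipartite graph has second largest adjacency eigenvalue at most $R+\varepsilon$ with probability tending to one (Brito, Dumitriu and Harris, 2022). If one degree is 2, one can instead subdivide the edges of a random regular graph and use Friedman (2008).
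- **(F2)** For fixed matrices $X_i$ of size at most $D\times D$ and independent random signs $\epsilon_i$, we have $E\|\sum\epsilon_iX_i\|\le\sqrt{2v\log(2D)}$, where $v=\max(\|\sum X_iX_i^*\|,\|\sum X_i^*X_i\|)$ (Tropp, 2015, Theorem 4.1.1).

Throughout, $K$ denotes constants depending only on $k$ and $l$, which may change from line to line. The integer $J$ is sufficiently large. In this subsection, *walk* means non-backtracking walk. A walk is *closed* if its first and last vertices agree.

Let $t_j=2^{-2^{j^2}}$, and let $m_j$ be the power of two in $[j^6,2j^6)$. We will repeatedly use that $t_{j+1}=t_j^{2^{2j+1}}$, and that $K^{m_j}t_{\lfloor j/2\rfloor}\to0$ faster than any power of $j$. When $j$ is fixed we write $t=t_j$ and $m=m_j$.

#### The construction

Choose a simple bipartite graph with left degree $k$, right degree $l$ and $N\in[1/t_J,2/t_J]$ vertices. We require that its second eigenvalue be at most $R+\varepsilon$, and that it have at most $K^{m_J}$ closed walks with length in $[1,6m_{2J}]$.

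Such a graph exists. In the configuration model, the expected number of cycles of length $n\le6m_{2J}$ is at most $K^n$, and the graph is simple with probability bounded below. Every nontrivial closed walk contains a cycle, and $m_{2J}=64m_J$. Markov's inequality and (F1) now apply.

Attach a circle $\mathbb R/\mathbb Z$ to every vertex. Let $\Omega$ be their disjoint union and $\mu$ its uniform probability measure. At a level $j>J$ we use three kinds of intervals:

- a *cell* is a dyadic interval of length $t_j^2$;
- the *core* $I^\circ$ of a cell $I$ is obtained by removing length $t_j^3$ from each end;
- a *block* is a dyadic interval of length $t_j^4$.

At level $J$, all three words mean a whole circle. Within one circle, let $d_j$ be the usual distance for $j>J$, and let $d_J=0$. Between different circles, let $d_j=\infty$. Thus level-$j$ cells always have $d_j$-diameter at most $t_j^2$.

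For each edge $e$, let $\sigma_{e,J}$ be a uniformly random rotation. For $j>J$ and $x$ in a level-$j$ cell $I$, put
$$\sigma_{e,j}(x)=x+t_j^{\,j}\,\omega_{e,I}\,\chi_I(x).$$
The $\omega_{e,I}$ are uniform on $[0,1]$, and all the random variables are independent. The smooth bump $\chi_I$ is supported in the interior of $I$ and takes values in $[0,1]$. It equals one at distance at least $t_j^3/4$ from the ends of $I$, and $|\chi_I^{(n)}|\le C_nt_j^{-3n}$. Each $\sigma_{e,j}$ preserves every level-$j$ cell. Define
$$\varphi_e=\lim_{j\to\infty}\sigma_{e,j}\circ\cdots\circ\sigma_{e,J},$$
as a map from the left circle of $e$ to its right circle.

For each $n$, the bounds $\|\sigma_{e,j}-\mathrm{id}\|_{C^n}\le C_nt_j^{j-3n}$ are summable in $j$. By the chain rule and induction on $n$, the partial compositions are bounded and Cauchy in every $C^n$. So $\varphi_e$ is a $C^\infty$ diffeomorphism with
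$$|\varphi_e'-1|\le t_{J+1},\qquad|\varphi_e''|\le t_{J+1}.\tag{6}$$
The same bounds hold for the inverse and for compositions of consecutive levels. Any composition of $O(m)$ such maps, and its inverse, has first and second derivatives bounded by $K^m$.

For the reversed edge $\bar e$, put $\varphi_{\bar e}=\varphi_e^{-1}$. For a walk $w$, let $\varphi_w$ be the composition along $w$. A diffeomorphism $\gamma$ acts unitarily by $T_\gamma f=\sqrt{(\gamma^{-1})'}\,f\circ\gamma^{-1}$. On $L^2(\Omega,\mu)$ define
$$A=\sum_{e\text{ directed}}T_{\varphi_e},\qquad Q(f)=\langle f,Af\rangle-\sqrt{kl}\,\langle f,z\rangle^2 .$$
Here $z$ is the unit Perron vector of the graph, which is constant on each side and bounded by $K$. The operator $A$ is self-adjoint, with $\|A\|\le\sqrt{kl}$. Our goal is an upper bound on $Q$.

#### Most orbits are separated

Call $x\in\Omega$ *$j$-good* if the points $\varphi_w(x)$, over all walks $w$ of length at most $3m$ from its vertex, satisfy two conditions:

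- they are pairwise more than $t$ apart in $d_j$;
- if $j>J$, each is more than $2t^3$ from the ends of the level-$j$ cells.

Let $E_j$ be the union of the blocks containing no $j$-good point. Outside $E_j$, the two conditions hold with $t/2$ and $3t^3/2$ in place of $t$ and $2t^3$.

**Lemma 1.** *For $j\ge J$, $E[\mu(E_j)]\le K^{m}t_{\lfloor j/2\rfloor}$.*

*Proof.* The second condition fails on a set of measure at most $K^mt$. For the first, put
$$\Psi(n,i)=E\sum_w\mu\{x:d_i(\varphi_w(x),x)\le t_i\}.$$
The sum is over closed walks with length in $[1,n]$, and $x$ lies on the initial circle of $w$.

Suppose two walks $w_1\ne w_2$ violate the first condition at $x$. Then the reduced walk that undoes $w_1$ and follows $w_2$ moves $\varphi_{w_1}(x)$ by at most $t$. So the expected measure of failure is at most $K^m\Psi(6m,j)$.

For $j\le2J$, the choice of graph gives $\Psi(6m,j)\le K^{m_J}t_J$, which suffices. For $j>2J$ we prove
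$$\Psi(n,i+1)\le K^n\{\Psi(3n/4,i)+t_i\},\qquad j/2\le i<j,\quad n\le6m.\tag{7}$$
Since $\Psi(n,i)=0$ for $n<4$, the lemma follows after $O(\log j)$ iterations of (7).

Fix a closed walk of length $n'\in[4,n]$, necessarily even, and a starting point $x_0$. Let $x_0,\dots,x_{n'}$ be its orbit. Let $\hat x_0,\dots,\hat x_{n'}$ be the orbit obtained by using only the levels below $i$. The two orbits differ by at most $K^nt_i^{\,i}\le t_i^3/8$.

Let $e$ be edge number $n'/2$ of the walk, and let $s\in\{n'/2-1,n'/2\}$ index its right endpoint. There are three cases.

1. The point $\hat x_s$ lies outside the level-$i$ cores. This happens for a fraction at most $K^nt_i$ of the starting points.

2. Some $\hat x_{s'}$ with $s'\neq s$ is within $t_i/2$ of $\hat x_s$. The subwalk between these indices has length at most $n'/2+1\le3n/4$, and its true orbit closes to within $t_i$. Summing over walks and changing variables, this case contributes at most $K^n\Psi(3n/4,i)$.

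3. Neither of these holds. Let $I$ be the level-$i$ cell of $\hat x_s$, which is determined by the lower levels. Whatever the variables at levels $i$ and above, the orbit uses $\omega_{e,I}$ exactly once, as a translation by $\pm t_i^{\,i}\omega_{e,I}$. Given all other variables, $x_{n'}$ moves monotonically with $\omega_{e,I}$, through less than half a circle, at speed at least $K^{-n}t_i^{\,i}$. It lands within $t_{i+1}$ of $x_0$ with probability at most $K^nt_{i+1}t_i^{-i}\le t_i$.

There are at most $K^n$ walks from each vertex, so (7) follows. ∎

#### One frequency band away from the exceptional set

For dyadic $h$, let $P_h$ average over the dyadic intervals of length $h$.

**Lemma 2.** *If $\gamma$ and $\gamma^{-1}$ have first and second derivatives bounded by $M\ge1$, and $h'\le h$, then*
$$\|(1-P_{h'})T_\gamma P_h\|,\ \ \|P_hT_\gamma(1-P_{h'})\|\ \le\ 2M^2\sqrt{h'/h}.$$

*Proof.* Let $f=P_hf$. The $h'$-intervals containing a jump of $T_\gamma f$ pull back to within $Mh'$ of the $h$-grid. They therefore carry squared norm at most $2M(h'/h)\|f\|^2$. On the other intervals, $|(T_\gamma f)'|\le\frac12M^2|T_\gamma f|$, and the Poincaré inequality applies. This proves the first bound. The second follows by taking adjoints. ∎

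Set $u_J=h_{J-1}=1$. For $j>J$, set $u_j=t_j^{m_j}$ and $h_{j-1}=t_j^{3m_j}$. The $j$th band is
$$H_j=\operatorname{range}(P_{h_j}-P_{u_j}).$$

**Lemma 3.** *For each $j\ge J$, with probability at least $1-j^{-2}$, every $f\in H_j$ that vanishes on $E_j$ satisfies $\|Af\|\le(R+Kj^{-3})\|f\|$.*

*Proof.* Condition on all levels other than $j$. Let $A_n=\sum_{|w|=n}T_{\varphi_w}$. We first bound $A_{m+1}f$, and then pass to $Af$.

*Step 1: isolating level $j$.* For each directed edge write $\varphi_e=\gamma_e^+\circ\sigma_e\circ\gamma_e^-$, where $\sigma_e$ is its level-$j$ factor. A *slot* is a pair $c=(e,I)$ consisting of a directed edge and a level-$j$ cell. The slots $c$ and $\bar c=(\bar e,I)$ share one random variable.

On $\bigoplus_eL^2(\mathbb R/\mathbb Z)=\bigoplus_cL^2(I)$, write $1_c$ for the projection onto slot $c$, and define
$$S=\bigoplus_eT_{\sigma_e}=\bigoplus_cS_c,\qquad(Bg)_{e'}=\sum_{e:\ ee'\text{ a walk}}T_{\gamma^-_{e'}\circ\gamma_e^+}\,g_e .$$
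Then $A_{m+1}=L_+S(BS)^mL_-$. Here $L_-$ copies a function onto the outgoing edges using $T_{\gamma_e^-}$, and $L_+$ sums over incoming edges using $T_{\gamma_e^+}$. The operators $B$ and $L_\pm$ have norm at most $K$ and do not depend on level $j$.

Let $u'=u_j/t^2$ if $j>J$, and $u'=1$ if $j=J$. The projection $\Theta=P_{h_jt^2}-P_{u'}$ commutes with the indicators of cells and cores. Put
$$Z_c=(1+t)^{-1}\,\Theta1_{I^\circ}(S_c-ES_c)1_{I^\circ}\Theta,\qquad Z=\bigoplus_cZ_c.$$

For $j>J$, the operator $ES_c$ acts on functions supported in $I^\circ$ by averaging translations over an interval of length $t^j$. The derivative of this average of a function $g$ has norm at most $2t^{-j}\|g\|$. By the Poincaré inequality,
$$\|\Theta1_{I^\circ}(ES_c)1_{I^\circ}\Theta\|\le2u't^{-j}\le t.$$
For $j=J$ this norm is zero, because $ES_c=P_1$. Thus $\|Z_c\|\le1$ and $EZ_c=0$. The rank $D$ of $\Theta$ on the whole edge space satisfies $\log D\le2^{2j^2}$.

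Let $f$ be as in the lemma, and let $g=(BS)^iL_-f$ with $i\le m$. Since $f$ vanishes on $E_j$, both $g$ and $Sg$ are supported in the cores. Applying Lemma 2 along each walk gives
$$\|(1-\Theta)g\|+\|(1-\Theta)Sg\|\le K^mt\|f\|.$$
At $j=J$ the low-frequency part is instead bounded by $\|P_1T_\gamma(1-P_1)\|\le\|T_\gamma^*1-1\|\le K^mt$, using (6). Hence $\|(Z-S)g\|\le K^mt\|f\|$. Telescoping gives
$$\|A_{m+1}f-L_+Z(BZ)^mL_-f\|\le K^mt\|f\|.\tag{8}$$

*Step 2: regular slots.* A *route* is a sequence of slots with $1_{c_{i+1}}B1_{c_i}\ne0$ at each step. Each route follows a walk. Call $c$ *regular* if, among routes of at most $m$ steps:

- (a) no route starting or ending at $c$ has another occurrence of $c$ or $\bar c$;
- (b) equally long routes from $c$ that follow different walks end in different slots, and equally long routes to $c$ that follow different walks start in different slots.

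Regularity depends only on $B$. We claim that every slot reached within $m$ steps from a slot where $L_-f\ne0$ is regular.

To see this, take a point $x\notin E_j$ that $\gamma_e^-$ maps into the initial slot. Lift all the routes involved to the covering tree rooted at the vertex of $x$. They stay within $2m+1$ edges of the root. Each step of a route adds an error of $O(t^2)$ to the true orbit. So a slot lies within $d_j$-distance $K^mt^2$ of the orbit point at the right endpoint of its tree edge.

Distinct tree edges over the same graph edge have distinct right endpoints, whose orbit points are more than $t/2$ apart. They therefore have different cells. This proves (a) and (b).

*Step 3: doubling.* For a set $\Gamma$ of regular slots, let $Z_\Gamma=\bigoplus_{c\in\Gamma}Z_c$ and
$$W_n(\Gamma)=B(Z_\Gamma B)^{n-1}.$$
Put $b=\sqrt{\alpha\beta}$. For regular $c$ and $n\le m$, the operator $W_n(\Gamma)1_c$ is a sum of at most $Kb^{2n}$ contractions, one for each walk. By (b) their ranges are orthogonal. The same holds for the adjoint of $1_cW_n(\Gamma)$. Therefore
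$$\|W_n(\Gamma)1_c\|,\ \|1_cW_n(\Gamma)\|\le Kb^n.\tag{9}$$

Let $2n\le m$. Mark each pair $\{c,\bar c\}$ independently with probability $1/(2n)$. Let $\Gamma_1$ and $\Gamma_0$ be the marked and unmarked slots of $\Gamma$. By (a), the $2n-1$ factors $Z_c$ in any nonzero term of $W_{2n}(\Gamma)$ belong to different pairs. Hence
$$W_{2n}(\Gamma)=\frac{2n}{(1-1/(2n))^{2n-2}}\;E_{\rm marks}\big[W_n(\Gamma_0)Z_{\Gamma_1}W_n(\Gamma_0)\big],$$
and the prefactor is at most $6n$.

Fix the marks and the unmarked variables, and write $W=W_n(\Gamma_0)$. Split $\Gamma_1$ according to the two edge orientations. Within each part, the operators $X_c=WZ_cW$ are independent and centred. They act between fixed spaces of dimension at most $D$. By (9),
$$\sum_cX_cX_c^*\preceq Kb^{2n}\,WW^*,\qquad\sum_cX_c^*X_c\preceq Kb^{2n}\,W^*W.$$
Symmetrization and (F2) now show that $M_n=\max_\Gamma b^{-n}E\|W_n(\Gamma)\|$ satisfies
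$$M_{2n}\le Kn\sqrt{\log D}\,M_n.$$
After $\log_2m$ doublings, $M_m\le\exp(Kj^2\log j)$.

Take $\Gamma$ to be the set of all regular slots. By Step 2, $Z(BZ)^mL_-f=ZW_m(\Gamma)ZL_-f$. Apply Markov's inequality to $\|W_m(\Gamma)\|$ and use (8). With probability at least $1-j^{-2}$, simultaneously for all $f$ in the lemma,
$$\|A_{m+1}f\|\le e^{Kj^2\log j}\,b^m\|f\|.\tag{10}$$

*Step 4: returning to $A$.* Suppose first that $f$ lives on the left circles. Let $\delta_n=\alpha$ for even $n$ and $\delta_n=\beta$ for odd $n$. Appending one edge to a walk shows that $A_nf=q_n(A)f$, where
$$q_0=1,\quad q_1=x,\quad q_2=x^2-k,\quad q_{n+1}=xq_n-\delta_{n-1}^2q_{n-1}\quad(n\ge2).$$

Put $\tau=j^{-3}$. For $x\ge(1+\tau)R$ we claim that $q_{n+1}/q_n\ge(1+\tau)\delta_n$. This is clear for $n=0$. For $n=1$ it follows from $k/x\le(\alpha^2+1)/(\alpha+\beta)\le\alpha$. For $n\geq2$, induction gives $q_{n+1}/q_n\ge x-\delta_{n-1}\ge(1+\tau)\delta_n$.

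By parity, $|q_{m+1}(x)|\ge e^{j^3/2}b^m$ whenever $|x|\ge(1+\tau)R$. By (10), the spectral measure of $f$ gives this region mass at most $j^{-3}\|f\|^2$. This proves the bound for $f$.

The right circles are treated in the same way. The left and right parts of a general $f$ have orthogonal images under $A$, which finishes the proof. ∎

#### The exceptional set

Define
$$\lambda_j=\max\big(R,\ \sup\{Q(f):f=P_{h_j}f,\ \|f\|\le1\}\big).$$
By (6) and the choice of graph, $\lambda_{J-1}\le R+\varepsilon+Kt_J$.

**Lemma 4.** *If $f$ is supported on a union of level-$j$ blocks of measure at most $j^{-6}$, then $\langle f,Af\rangle\le(\lambda_{j-1}+Kj^{-3})\|f\|^2$.*

*Proof.* Let $\|f\|=1$. We construct a unit vector $F$, supported on a set of measure at most $2j^{-6}$, such that
$$\langle f,Af\rangle\le\langle F,AF\rangle+Kj^{-3},\qquad\|F-P_{h_{j-1}}F\|\le Kt.\tag{11}$$
This suffices, because the support bound gives $\langle F,z\rangle^2\le Kj^{-6}$.

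Write $f_v$ for the restriction of $f$ to circle $v$. If $j=J$, let $F_v$ be the constant $\|f_v\|_2$. Then (11) follows from Cauchy–Schwarz and (6).

If $j>J$, let $L=\log(1/t)$, and let $\kappa(y)=1/(Ly)$ on $[t^5,t^4]$ and zero elsewhere. This probability density is almost invariant under bounded dilations. Put $F_v=(f_v^2*\kappa)^{1/2}$, which has the required norm and support.

Consider an edge from $v$ to $v'$ with map $\varphi$, and write $\varphi_*$ for the push-forward of densities. Cauchy–Schwarz under the convolution gives
$$|\langle f_{v'},T_\varphi f_v\rangle|\le\int F_{v'}\,\{(\varphi_*f_v^2)*\kappa\}^{1/2}.\tag{12}$$

If $y$ has density $\kappa$, then $\log y$ is uniform on an interval of length $L$. For fixed $x$, the map $\log y\mapsto\log\{\varphi(x+y)-\varphi(x)\}$ moves points by at most one and has derivative $1+O(t^4)$. So the laws of $\varphi(x)+y$ and $\varphi(x+y)$ are within $K/L$ in $L^1$. Integrating in $x$,
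$$\|(\varphi_*f_v^2)*\kappa-(T_\varphi F_v)^2\|_1\le K\|f_v\|_2^2/L.$$
Now use $\|\sqrt g-\sqrt{\tilde g}\|_2^2\le\|g-\tilde g\|_1$ in (12) and sum over edges. Since $L^{-1/2}\le j^{-3}$, this gives the first part of (11).

Finally, $\kappa$ has total variation at most $2t^{-5}$. The same square-root inequality gives $\|F(\cdot+y)-F\|^2\le2|y|t^{-5}$. Since $\|F-P_hF\|\le\sup_{|y|\le h}\|F(\cdot+y)-F\|$ and $h_{j-1}\le t^7$, the second part of (11) follows. ∎

#### Induction over the bands

We have $\sum_{j\ge J}2j^{-2}<1$. By Lemmas 1 and 3 and Markov's inequality, we can therefore fix the maps so that, for every $j\ge J$, the conclusion of Lemma 3 holds and $\mu(E_j)\le j^2K^mt_{\lfloor j/2\rfloor}$. We show that
$$\lambda_j\le\lambda_{j-1}+Kj^{-3}.\tag{13}$$

Let $f=P_{h_j}f$ with $\|f\|\le1$. We first split $f$ by frequency. For $j>J$, consider the scales $s_i=t^{m+2i}$, $0\le i\le m$, which run from $u_j$ to $h_{j-1}$. By orthogonality, some $i<m$ satisfies
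$$\|(P_{s_{i+1}}-P_{s_i})f\|\le m^{-1/2}\le j^{-3}.$$
Put $f_0=P_{s_i}f$ and $g=f-P_{s_{i+1}}f$. For $j=J$, put $f_0=P_1f$ and $g=f-f_0$.

In both cases $f_0=P_{h_{j-1}}f_0$, $g\in H_j$ and $g\perp z$. Also $|\langle g,Af_0\rangle|\le Kt$, by Lemma 2 when $j>J$ and by (6) when $j=J$. Hence
$$Q(f)\le\lambda_{j-1}\|f_0\|^2+\langle g,Ag\rangle+Kj^{-3}.\tag{14}$$

Next we split $g$ by position. Let $E^0=E_j$, and let $E^{i+1}$ be the union of the blocks that meet $E^i$ or its image under some $\varphi_e$. Then $\mu(E^m)\le K^m\mu(E_j)\le j^{-6}$. For some $i<m$, the restriction of $g$ to $E^{i+1}\setminus E^i$ has norm at most $j^{-3}$.

Put $g_1=g1_{E^i}$ and $g_2=g1_{\Omega\setminus E^{i+1}}$, so that $\langle g_2,Ag_1\rangle=0$. Lemma 4 applies to $g_1$. Lemma 3 applies to $g_2$, since restriction to a union of blocks preserves $H_j$. Thus
$$\langle g,Ag\rangle\le\lambda_{j-1}\|g\|^2+Kj^{-3}.$$
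Together with (14), this proves (13).

Sum (13) over $j$. The ranges of the $P_{h_j}$ have dense union, so for large $J$,
$$Q(f)\le(R+2\varepsilon)\|f\|^2\qquad\text{for all }f\in L^2(\Omega).\tag{15}$$

#### The copula

Choose a uniform edge $e$, with left end $v$ and right end $v'$, and a uniform point $x$ of the circle. Set $X=(v,x)$ and $Y=(v',\varphi_e(x))$. Then $X$ is uniform on the left circles. The variable $Y$ has a smooth density $1+O(t_J)$ relative to the uniform law on the right circles.

Let $f$ and $g$ have mean zero and second moment one under these two uniform laws. Extend both by zero to $\Omega$. If $N_L$ and $N_R$ count the vertices on the two sides, the number of edges is $\sqrt{klN_LN_R}$. So (6) gives
$$E[f(X)g(Y)]=\frac{\langle g,Af\rangle}{\sqrt{kl}\,\|f\|\,\|g\|}+O(t_J).$$
Apply (15) to $f/\|f\|+g/\|g\|$, which is orthogonal to $z$. Since $\operatorname{Var}g(Y)\ge1-O(t_J)$, the maximal correlation of $(X,Y)$ is at most
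$$r(k,l)+2\varepsilon/\sqrt{kl}+O(t_J)\le r(k,l)+\varepsilon.$$

Cut each circle at zero, lay the circles of each side end to end, and apply the marginal distribution functions. This does not change the maximal correlation. Each edge becomes at most two increasing $C^\infty$ arcs, of slope $N_L/N_R+O(t_J)=l/k+O(t_J)$. The resulting copula has type $(k,l)$. ∎

### 5.4 Proof of Theorem 3

By (1), we may take $p=1$. Write $r=r(k,l)$. By Theorem 1, all values lie in $[r,1]$.

**Smooth curves give every value in $(r,1]$.** In the construction above, fix an edge $\{v,v'\}$. Multiply the probability of each other edge at $v$ or $v'$ by $\theta\in[0,1]$, and renormalize. Each $\theta$ gives a smooth-curve copula of type $(k,l)$.

Every vertex keeps an unmodified edge, so the marginal densities are bounded above and below uniformly in $\theta$. For test functions normalized under the uniform laws, the covariances and variances are uniformly Lipschitz in $\theta$, and the variances stay away from zero. Hence Rcor is continuous in $\theta$.

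At $\theta=1$, Rcor is at most $r+\varepsilon$. At $\theta=0$, the variable $X$ lies on circle $v$ exactly when $Y$ lies on circle $v'$, so Rcor equals one. The intermediate value theorem gives the claim, since $\varepsilon$ is arbitrary.

**Smooth curves never give $r$.** Suppose they did. On an arc $v=g(u)$, the mass of the copula can be written both as $q(u,v)\,du$ and as $q(v,u)\,|dv|$. Both conditional probabilities are positive almost everywhere on the arc. By Theorem 1(ii), they equal $1/k$ and $1/l$.

So $|g'|=l/k$, and by continuity the arc is straight. The copula is therefore polygonal. Proposition 1 gives $\mathrm{Rcor}=1>r$, a contradiction.

**Some copula gives $r$.** Marcus, Spielman and Srivastava (2015) proved that every finite graph has a 2-lift whose new eigenvalues are at most the spectral radius of its universal cover. For a $(k,l)$-biregular graph this radius is $R$. Starting from the complete bipartite graph, we obtain an infinite tower of 2-lifts, each with second eigenvalue at most $R$.

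Choose a uniform edge of the inverse limit. Each of its endpoints is a uniform base vertex followed by independent fair bits, which we identify with a uniform point of $[0,1]$. One endpoint and the base edge determine the other endpoint. The resulting copula therefore has type $(k,l)$.

Functions of finitely many bits have correlation at most $R/\sqrt{kl}$, and such functions are dense in $L^2$. So $\mathrm{Rcor}\le r$, and Theorem 1 gives equality. ∎

## 6. DISCUSSIONS AND CONCLUSIONS

Ding and Li's identity $\mathrm{Ccor}=p$ extends to Rcor for functions, for relationships of type $(2,2)$, and for polygonal relationships. At every larger type with $k,l\ge2$, the best possible replacement is $p\,r(k,l)\le\mathrm{Rcor}\le p$. Restricting to smooth curves makes the first inequality strict when $p>0$, but does not improve its constant.

The failure is not forced by Rényi's axioms. Regard Ccor as the total variation distance from independence. For a Gaussian pair with correlation $\rho$, the Bretagnolle–Huber inequality gives $\mathrm{Ccor}^2\le1-\sqrt{1-\rho^2}\le\rho^2$. Hence $\max(\mathrm{Ccor},\mathrm{Rcor})$ equals $|\rho|$ there, and it inherits the other axioms. By (1), it is also robust-equitable.

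Our results concern population values and give no finite-sample guarantees. We have not determined how few arcs are needed to come within $\varepsilon$ of the bound, or whether real-analytic arcs can approach it.
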